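# Scaling Gaussian Functional Data to Unit Norm Preserves at Least Half of the Covariance Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second moment-based functional classifier divides every curve by its norm and then compares the second moment operators of two groups. This article asks how much of the discrepancy between the groups survives the division. We consider centered Gaussian curves multiplied by arbitrary random amplitudes. We prove that at least one half of the Hilbert–Schmidt distance between the trace-normalized covariance operators survives, and that one half is the best constant. No condition on rank or eigenvalues is needed. At least one tenth survives in every unitarily invariant norm, and hence after dimension reduction. For lagged and cross-channel operators with common marginals, the sharp constant is approximately 0.595, which is smaller than the constant $2/\pi$ of the scalar arcsine law. It follows that the second moments of a scaled stationary sequence determine its distribution. An example shows that this fails when the lagged operators are symmetrized.

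**Keywords**: Arcsine law, Dimension reduction, Functional data analysis, Hilbert–Schmidt norm, Second moment structure, Spatial sign.

## 1 Introduction

Groups of curves with a common mean, such as brain signals recorded before and after a stroke, can often be separated by their second moments. The second moment-based functional classifier (SMFC) of Jiao, Frostig & Ombao (2020) first scales every curve to norm one, so that amplitude does not interfere with the comparison. It then compares the groups along the leading eigenfunctions of the difference of their second moment operators. The error bounds for this classifier all have, in the denominator, a discrepancy computed *after* scaling. However, scaling is nonlinear, and it is applied separately to each epoch and each channel. It could conceivably make two well separated groups nearly identical. We ask how much of the discrepancy it can destroy.

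Our main contribution is an exact answer for Gaussian curves with arbitrary amplitudes. If $\Sigma_0,\Sigma_1$ are the trace-normalized covariance operators and $C_0,C_1$ are the second moment operators of the scaled curves, then

$$\|C_0-C_1\|_S\ \ge\ \tfrac12\,\|\Sigma_0-\Sigma_1\|_S,$$

and the constant cannot be increased. We also find the sharp constant for lagged and cross-channel operators with common marginals, and we show that the loss remains bounded under dimension reduction.

In robust statistics, $C_g$ is called the spatial sign covariance operator (Locantore et al. (1999)). Dürre, Vogel & Fried (2015) gave it in closed form in dimension two. The work closest to ours is Dürre, Tyler & Vogel (2016). They proved that $\Sigma\mapsto C$ is one-to-one in finite dimension, without a quantitative bound, and derived the integral formula from which our proof starts. Boente et al. (2019) tested equality of sign covariance operators of functional data, and noted that for finite rank this is equivalent to proportionality of the scatter operators. Novikov (2025) and Elmerraji et al. (2026) bounded $C-\Sigma$ when the effective rank or the dimension is large. Such bounds control a discrepancy only when it exceeds the bias, and the bias need not be small for curves dominated by a few components.

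Less is known about two curves that are scaled separately. For scalars, the relation is the arcsine law (Van Vleck & Middleton (1966)). Isotropic vector versions occur in work on Grothendieck's inequality (Haagerup (1987), Briët et al. (2014)). Yeh et al. (2022) proposed the trace of the lagged operator as a robust functional autocorrelation. We know of no earlier result, even in finite dimension, showing that the lagged operator of the scaled series determines a general autocovariance.

Our results add the following to this literature:

- Injectivity in finite dimension is replaced by a sharp inequality that also holds in infinite dimension.
- The inequality extends, with an absolute constant, to all unitarily invariant norms.
- Lagged and cross-channel covariances are shown to be identifiable and stable.

Section 2 collects notation and classical tools. Section 3 states the results for independent, multivariate and correlated functions and applies them to classification. Section 4 gives examples that establish sharpness, and Section 5 concludes. The remaining proofs are in the appendix.

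## 2 Preliminaries

- Curves are elements of $L^2([0,1])$, and $x\otimes y$ is the operator $v\mapsto\langle y,v\rangle x$. We write $\langle\cdot,\cdot\rangle_S$ and $\|\cdot\|_S$ for the Hilbert–Schmidt inner product and norm, $\|\cdot\|_\infty$ for the operator norm, and $\|\cdot\|_1$ for the trace norm. For any quantity $F_g$ attached to group $g=0,1$, we put $\Delta F=F_0-F_1$.

- If $A$ has singular values $s_1\ge s_2\ge\cdots$, then
$$\|A\|_{(d)}=(s_1^2+\cdots+s_d^2)^{1/2}$$
is a unitarily invariant norm. A general norm of this kind is denoted by $|||\cdot|||$.

- We have $s_1+\cdots+s_k=\min\{\|A_1\|_1+k\|A_2\|_\infty: A=A_1+A_2\}$, and the minimizers can be taken symmetric if $A$ is symmetric. By Fan's dominance theorem, an inequality between two operators that holds for all these partial sums holds for all unitarily invariant norms (Bhatia (1997), Section IV.2).

- Sheppard's formula states that $E[\operatorname{sgn}x\,\operatorname{sgn}y]=(2/\pi)\arcsin\rho$ for a centered Gaussian pair with correlation $\rho$.

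- Let $Y_t\sim\mathcal N(0,S_t)$, where the matrix $S_t$ is positive definite and affine in $t$, and let $F$ be bounded and measurable. Price's theorem states that
$$\frac{d}{dt}EF(Y_t)=\frac12\sum_{i,j}\dot S_{ij}\,E[\partial_i\partial_jF(Y_t)],$$
with distributional derivatives (Price (1958), Voigtlaender (2017)).

## 3 Model, discrepancy bounds, and consistency

### 3.1 General setting

In each group we observe

$$X_k=a_kZ_k,\qquad k=1,2,\ldots,\tag{1}$$

where $(Z_k)$ is a stationary centered Gaussian sequence with $E\|Z_k\|^2=1$. The amplitudes $a_k>0$ are arbitrary. They may depend on each other and on $(Z_k)$, and they need not have moments. The scaled curves are $U_k=X_k/\|X_k\|=Z_k/\|Z_k\|$. With $E_g$ denoting expectation in group $g$, define

$$\Gamma_g^{(h)}=E_g[Z_k\otimes Z_{k+h}],\qquad C_g^{(h)}=E_g[U_k\otimes U_{k+h}],$$

and write $\Sigma_g=\Gamma^{(0)}_g$ and $C_g=C^{(0)}_g$. If $a_k$ is square integrable and independent of $Z_k$, then $\Sigma_g$ is the covariance operator of $X_k$ divided by its trace.

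**Remark:** Some distributional assumption is unavoidable. Two arbitrary laws can have different normalized covariance operators and the same distribution of directions.

### 3.2 Independent functions

For independent functions only lag zero matters. Theorem 1 says that scaling removes at most half of the discrepancy.

**Theorem 1.** *For all covariance operators $\Sigma_0,\Sigma_1$ of trace one,*

$$\langle\Delta C,\Delta\Sigma\rangle_S\ge\tfrac12\|\Delta\Sigma\|_S^2,\qquad\text{and hence}\qquad\|\Delta C\|_S\ge\tfrac12\|\Delta\Sigma\|_S.$$

*The constant $1/2$ is the best possible in both inequalities.*

**Remark:** In particular, $C_0=C_1$ if and only if $\Sigma_0=\Sigma_1$, whatever the rank. Theorem 1 also controls the inversion estimator suggested by Dürre, Tyler & Vogel (2016). Let $\hat C$ be the empirical operator of $n$ independent scaled curves, so that $E\|\hat C-C\|_S^2\le1/n$. Any trace-one $\hat\Sigma$ whose scaled operator is $\hat C$ then satisfies $E\|\hat\Sigma-\Sigma\|_S^2\le4/n$.

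The SMFC keeps only $d$ leading eigenfunctions of $(\Delta C)^2$, so the discrepancy that it uses is $\|\Delta C\|_{(d)}$. Theorem 1 leaves open the possibility that scaling spreads a concentrated discrepancy over many directions. Theorem 2 excludes this.

**Theorem 2.** *For every $d\ge1$ and every unitarily invariant norm,*

$$\|\Delta\Sigma\|_{(d)}\le\|\Delta C\|_{(d)}+6\sqrt2\,\|\Delta C\|_\infty,\qquad |||\Delta\Sigma|||\le10\,|||\Delta C|||.$$

**Remark:** The first inequality shows that almost nothing is lost when no single direction carries much of the scaled discrepancy. We do not claim that the constants of Theorem 2 are sharp.

### 3.3 Multivariate functional data

Let $(Z,Z')$ be jointly Gaussian and centered, with trace-one covariance operators $\Sigma_g,\Sigma_g'$ in group $g$. The two components may be two channels or two epochs. Their scaled versions $U,U'$ have second moment operators $C_g,C_g'$, and we put

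$$\Gamma_g=E_g[Z\otimes Z'],\qquad K_g=E_g[U\otimes U'].$$

In finite dimension these operators are linked by a vector arcsine law. If $\xi,\xi'$ are independent standard normal vectors, then

$$K=E\left[\xi\otimes\xi'\,\arcsin\frac{\langle\xi,\Gamma\xi'\rangle}{\sqrt{\langle\xi,\Sigma\xi\rangle\langle\xi',\Sigma'\xi'\rangle}}\right].\tag{2}$$

For a standard normal variable $\xi_1$, define

$$\eta=\inf_{0<a<1}k(a)^2,\qquad k(a)=E\frac{\xi_1^2}{\sqrt{a\xi_1^2+1-a}}.$$

Lemma 3 proves (2) and the bounds $0.57<\eta<2/\pi$. Numerical evaluation, which is not used in the proofs, gives $\eta\approx0.595$ at $a\approx0.82$.

**Theorem 3.** *Assume $\Sigma_0=\Sigma_1$ and $\Sigma_0'=\Sigma_1'$. Then*

$$\langle\Delta K,\Delta\Gamma\rangle_S\ge\eta\|\Delta\Gamma\|_S^2,\qquad\text{and hence}\qquad\|\Delta K\|_S\ge\eta\|\Delta\Gamma\|_S.$$

*The constant $\eta$ is the best possible in both inequalities. Moreover, $|||\Delta\Gamma|||\le3.5\,|||\Delta K|||$ for every unitarily invariant norm.*

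When the marginals differ, part of a cross discrepancy can be hidden. The hidden part is controlled by the discrepancy that is visible in the individual channels.

**Theorem 4.** *Let $\epsilon=\|\Delta C\|_S+\|\Delta C'\|_S$. Without any condition on the marginals,*

$$\eta\|\Delta\Gamma\|_S\le\|\Delta K\|_S+\sqrt{2\epsilon}.$$

*If the four marginal covariance operators have rank at least three, then $\Lambda=\max_g\max\{E_g\|Z\|^{-2},E_g\|Z'\|^{-2}\}$ is finite, and*

$$\eta\|\Delta\Gamma\|_S\le\|\Delta K\|_S+2\Lambda\epsilon.$$

**Remark:** For $M$ jointly Gaussian channels, let $\mathbf\Sigma_g$ and $\mathbf C_g$ be the concatenated operators before and after channel-wise scaling. Theorem 1 applies to the diagonal blocks and, when these agree, Theorem 3 applies to the others. Hence

$$\mathbf C_0=\mathbf C_1\iff\mathbf\Sigma_0=\mathbf\Sigma_1.\tag{3}$$

If only the off-diagonal blocks differ, then $\|\Delta\mathbf C\|_S\ge\eta\|\Delta\mathbf\Sigma\|_S$ for every $M$.

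### 3.4 Correlated functional data

We now take $(Z,Z')=(Z_k,Z_{k+h})$. For correlated curves the SMFC compares the symmetrized operators $\kappa_g^{(h)}=C_g^{(h)}+C_g^{(-h)}$.

**Corollary 1.** *Under model (1), the following are equivalent for every $p\ge0$:*

1. *$C_0^{(h)}=C_1^{(h)}$ for $h=0,\ldots,p$;*
2. *$\Gamma_0^{(h)}=\Gamma_1^{(h)}$ for $h=0,\ldots,p$;*
3. *$(U_k,\ldots,U_{k+p})$ has the same distribution in both groups.*

*If $\Sigma_0=\Sigma_1$, then $\|\Delta C^{(h)}\|_S\ge\eta\|\Delta\Gamma^{(h)}\|_S$ at every lag. If in addition $\Delta\Gamma^{(h)}$ is symmetric, then $\|\Delta\kappa^{(h)}\|_S\ge2\eta\|\Delta\Gamma^{(h)}\|_S$.*

**Remark:** The scaled sequence is not Gaussian, yet within model (1) its second moments determine its distribution. The last statement covers the autoregressive design simulated by Jiao et al. (2020). Section 4.3 shows that its symmetry condition cannot be dropped.

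### 3.5 Classification of a recording

Since $\|\Delta C\|_S\le\sqrt2$, the scaled discrepancy cannot diverge. We obtain a vanishing error by classifying a recording of several epochs. The procedure below is that of Jiao et al. (2020), with unit channel weights and with the single test object replaced by an average. Lags up to $p$ are included by treating $(U_k,\ldots,U_{k+p})$ as $p+1$ channels.

**Algorithm 1** Classification of a recording

**Step 1.** Compute the empirical operators $\hat{\mathbf C}_0,\hat{\mathbf C}_1,\hat{\mathbf C}_Y$ of the two scaled training samples and of the scaled new recording.

**Step 2.** Let $\hat P$ project onto the $d$ eigenfunctions of $\hat{\mathbf C}_0-\hat{\mathbf C}_1$ with the largest squared eigenvalues.

**Step 3.** Assign the recording to the group $\Pi_g$ that minimizes $\|\hat P(\hat{\mathbf C}_Y-\hat{\mathbf C}_g)\hat P\|_S$.

**Theorem 5.** *Suppose that the Gaussian sequences are stationary and ergodic, that each of the three samples contains at least $n$ objects, and that $\mathbf\Sigma_0\ne\mathbf\Sigma_1$. For every fixed $d\ge1$, the misclassification probability $P(\Pi_{1-g}|\Pi_g)$ tends to zero as $n\to\infty$. For independent single-channel curves,*

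$$P(\Pi_{1-g}|\Pi_g)\le\frac{3600}{n\|\Delta\Sigma\|_{(d)}^2},$$

*and without truncation the bound is $144/(n\|\Delta\Sigma\|_S^2)$.*

## 4 Examples

### 4.1 Independent functions

In a two-dimensional subspace, $C$ has the eigenvectors of $\Sigma$, and its eigenvalues are $\sqrt{\lambda_i}/(\sqrt{\lambda_1}+\sqrt{\lambda_2})$, where $\lambda_1,\lambda_2$ are those of $\Sigma$ (Dürre, Vogel & Fried (2015)). For $\Sigma_0=\frac12\operatorname{diag}(1+x,1-x)$ and $\Sigma_1=\frac12I$, this gives

$$\Delta C=\frac{\Delta\Sigma}{1+\sqrt{1-x^2}}.$$

Letting $x\to0$ shows that Theorem 1 is sharp.

### 4.2 Multivariate functions

In dimension $q$, let all marginal covariances equal $\Sigma=\operatorname{diag}(a,\frac{1-a}{q-1},\ldots,\frac{1-a}{q-1})$. Take $\Gamma_0=t\,e_1\otimes e_1$ and $\Gamma_1=0$. By (2),

$$\lim_{t\to0}\frac{\Delta K}{t}=\left(E\frac{\xi_1^2}{\sqrt{\langle\xi,\Sigma\xi\rangle}}\right)^2e_1\otimes e_1.$$

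As $q\to\infty$, the coefficient tends to $k(a)^2$ by the law of large numbers and dominated convergence. Hence Theorem 3 is sharp. The worst case consists of one dominant component accompanied by many small ones.

### 4.3 Correlated functions

Let $O$ be a rotation of the plane, let $\varepsilon_k$ be independent standard normal vectors in $\mathbb R^2$, and put

$$Z_k=2^{-1/2}(\cos\omega\;\varepsilon_k+\sin\omega\;O^T\varepsilon_{k-1}),\qquad r=\cos\omega\sin\omega.$$

Then $\Sigma=I/2$ and $\Gamma^{(1)}=rO/2$, and curves at larger lags are independent. Substituting $O\xi'$ for $\xi'$ in (2) and using orthogonal invariance, we find $C^{(1)}=\varphi(r)O$, where

$$\varphi(r)=\frac12E\left[\langle\xi,\xi'\rangle\arcsin\frac{r\langle\xi,\xi'\rangle}{\|\xi\|\|\xi'\|}\right].$$

For $r>0$, the ratio $\varphi(r)/r$ is positive and strictly increasing, because $\arcsin(x)/x$ is.

In group 0 take $r=1/4$ and $O=I$. In group 1 take $r=1/2$ and a rotation whose angle has cosine $c=\varphi(1/4)/\varphi(1/2)<1/2$. Both groups have $\kappa^{(1)}=2\varphi(1/4)I$, so $\kappa_0^{(h)}=\kappa_1^{(h)}$ at every lag. On the other hand, $\Gamma^{(1)}+\Gamma^{(-1)}$ equals $I/4$ in group 0 and $cI/2\neq I/4$ in group 1. The discrepancy thus survives scaling alone and symmetrization alone, but the two operations together erase it. Algorithm 1 with $p=1$ separates these groups.

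## 5 Conclusion

For Gaussian curves with arbitrary amplitudes, the scaling step of the SMFC costs at most a factor $2$ in covariance discrepancy. It costs at most a factor $1/\eta\approx1.68$ in cross discrepancy with common marginals. Both factors are sharp, and the loss remains bounded after dimension reduction. Symmetrizing the scaled lagged operators, in contrast, can remove the discrepancy completely. We have not determined the best constants for other norms, or whether the linear bound of Theorem 4 holds with an absolute constant in place of $\Lambda$.

## A Technical proofs

### A.1 Reduction to finite dimension

Let $P_q$ project onto the first $q\ge3$ elements of an orthonormal basis. Replace $Z$ by

$$Z^{[q]}=(1-1/q)P_qZ+c_q\varepsilon,$$

where $\varepsilon$ is an independent standard normal vector in the range of $P_q$, and $c_q>0$ is chosen so that $E\|Z^{[q]}\|^2=1$. Treat $Z'$ in the same way, with independent noise. The joint covariance matrix is then positive definite, and equal marginals remain equal.

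As $q\to\infty$, we have $Z^{[q]}\to Z$ in mean square. Since $Z\ne0$ almost surely, the scaled curves also converge in mean square. Hence $\Sigma,C,\Gamma,K$ all converge in trace norm.

The identity $1/x=\frac12\int_0^\infty e^{-sx/2}ds$ gives

$$E\|Z\|^{-2}=\frac12\int_0^\infty\det(I+s\Sigma)^{-1/2}ds.$$

This quantity decreases when $\Sigma$ increases, and it is finite for rank at least three. In that case, by dominated convergence,

$$E\|Z^{[q]}\|^{-2}\le(1-1/q)^{-2}E\|P_qZ\|^{-2}\longrightarrow E\|Z\|^{-2}.$$

It therefore suffices to prove the inequalities of Theorems 1–4 in $\mathbb R^q$, $q\ge3$, with positive definite covariance matrices. We work in this setting below.

### A.2 Independent functions

Let $\Sigma$ have trace one and eigenvalues $\lambda_1\ge\cdots\ge\lambda_q>0$, and let $\xi\sim\mathcal N(0,I_q)$. Write

$$w=\xi^T\Sigma\xi,\qquad R=(I+s\Sigma)^{-1},\qquad J=I-R,\qquad D=\det(I+s\Sigma)^{-1/2}.$$

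Note that $D=O(s^{-3/2})$ as $s\to\infty$. For symmetric $H$, put $Q=\xi^TH\xi-\operatorname{tr}H$. Multiplying the density of $\xi$ by $e^{-sw/2}$ gives $D$ times the $\mathcal N(0,R)$ density. Hence

$$E\frac{Q^2}{w}=\frac12\int_0^\infty\left\{2\operatorname{tr}(RHRH)+(\operatorname{tr}JH)^2\right\}D\,ds.\tag{4}$$

The next lemma is the main step. A version with a smaller constant follows from $E[Q^2/w]\ge(E|Q|)^2$ and the fourth moment method, as used for quantum measurements by Matthews et al. (2009). We reach the sharp constant by a different argument.

**Lemma 1.** *For every symmetric $H$, we have $E[Q^2/w]\ge\|H\|_S^2$.*

*Proof.* Take $\Sigma$ diagonal. For any square integrable test function $\phi$,

$$E[Q^2/w]\ge2E[Q\phi]-E[w\phi^2].\tag{5}$$

Since $w$ is even in each coordinate, $E[Q^2/w]$ is the contribution of the diagonal of $H$ plus $4\sum_{i<j}H_{ij}^2E[\xi_i^2\xi_j^2/w]$.

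Write $(\xi_i,\xi_j)=\sqrt{2T}(\cos\theta,\sin\theta)$, with $T$ standard exponential and $\theta$ uniform and independent of $T$. For $\phi=\sin2\theta$ we have $E[\xi_i\xi_j\phi]=1/2$, and $E[\xi_l^2\phi^2]=1/2$ for every $l$. Thus (5), with $\xi_i\xi_j$ in place of $Q$, gives $E[\xi_i^2\xi_j^2/w]\ge1/2$. This settles the off-diagonal entries.

It remains to treat $Q=\sum_ih_i(\xi_i^2-1)$. Let $\zeta_i=\sqrt{\pi/2}\,|\xi_i|-1$, so that

$$E\zeta_i=0,\qquad E[\xi_i^2\zeta_i]=1,\qquad E\zeta_i^2=\frac\pi2-1,\qquad E[\xi_i^2\zeta_i^2]=3\left(\frac\pi2-1\right).$$

For a set $\mathcal I$ of indices and $\phi=\sum_{i\in\mathcal I}h_i\zeta_i$, the bound $\pi<22/7$ gives

$$2E[Q\phi]-E[w\phi^2]=\sum_{i\in\mathcal I}h_i^2\left\{3-\frac\pi2-(\pi-2)\lambda_i\right\}\ge\sum_{i\in\mathcal I}h_i^2(1+b_i),\tag{6}$$

where $b_i=(3-8\lambda_i)/7$.

*Case 1: $\lambda_1\le3/8$.* Every $b_i$ is nonnegative, so (5) and (6), with all indices included, prove the claim.

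*Case 2: $2\lambda_1-\lambda_2-\lambda_3\le7/20$.* Let $V_0\sim\chi_4^2$ be independent of $\xi$, and put $W=w+\lambda_1V_0$. By (4),

$$E\frac{Q^2}{w}\ge\|H\|_S^2\int_0^\infty(1+s\lambda_1)^{-2}D\,ds=2\|H\|_S^2\,E\frac1W.$$

The variable $V=V_0+\xi_1^2+\xi_2^2+\xi_3^2$ is $\chi_7^2$, so $EV^{-1}=1/5$ and $EV^{-2}=1/15$. By symmetry among its seven summands,

$$E\frac{W}{V^2}=\frac{5\lambda_1+\lambda_2+\lambda_3}{35}+\frac{1-\lambda_1-\lambda_2-\lambda_3}{15}=\frac{7+4(2\lambda_1-\lambda_2-\lambda_3)}{105}\le\frac2{25}.$$

The Cauchy–Schwarz inequality gives $E[1/W]\ge(EV^{-1})^2/E[W/V^2]\ge1/2$, as required.

*Case 3: $\lambda_1>3/8$ and $2\lambda_1-\lambda_2-\lambda_3>7/20$.* Put $\sigma=\lambda_1+\lambda_2$ and $z=\lambda_3$. Since $\lambda_2\ge z$ and $\sigma+z\le1$,

$$\sigma\ge\max\left\{\frac38+z,\ \frac7{40}+2z\right\},\qquad z\le\frac{11}{40}.\tag{7}$$

In particular, $b_j>0$ for $j\ge3$. Use the polar coordinates $(T,\theta)$ for $(\xi_1,\xi_2)$, and put $\alpha=h_1-h_2$ and $\beta=(h_1+h_2)/2$. Then $h_1^2+h_2^2=\alpha^2/2+2\beta^2$, and

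$$Q=\alpha T\cos2\theta+2\beta(T-1)+\sum_{j\ge3}h_j(\xi_j^2-1),$$

$$w=\sigma T+(\lambda_1-\lambda_2)T\cos2\theta+\sum_{j\ge3}\lambda_j\xi_j^2.$$

Let $\psi=\log T-E[T\log T]$. The logarithmic moments of the gamma distribution give

$$E\psi=-1,\qquad E[T\psi]=0,\qquad E\psi^2=\frac{\pi^2}6+1,\qquad E[T\psi^2]=\frac{\pi^2}6-1.$$

Take $\phi=\phi_1+\phi_2$, where $\phi_1=\alpha\cos2\theta+\beta\psi$ and $\phi_2=\sum_{j\ge3}h_j\zeta_j$. Then

$$E[Q\phi_1]=\frac{\alpha^2}2+2\beta^2,\qquad E[w\phi_1^2]=\frac{\alpha^2}2+\beta^2\left(\frac{\pi^2}6+1-2\sigma\right),\qquad E[w\phi_1\phi_2]=-\beta\sum_{j\ge3}\lambda_jh_j.$$

No term in $\alpha\beta$ appears, because $E[T\psi]=0$. By (5), (6) and $\pi^2<10$,

$$\begin{aligned}E\frac{Q^2}w-\sum_ih_i^2&\ge\left(2\sigma-\frac23\right)\beta^2+\sum_{j\ge3}\left(b_jh_j^2+2\beta\lambda_jh_j\right)\\&\ge\beta^2\left\{2\sigma-\frac23-\sum_{j\ge3}\frac{\lambda_j^2}{b_j}\right\}\ge\beta^2\left\{2\sigma-\frac23-\frac{7z(1-\sigma)}{3-8z}\right\}.\end{aligned}$$

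The last bracket is nonnegative exactly when $\sigma\ge f(z)=(6+5z)/(18-27z)$. The function $f$ is convex on $[0,11/40]$, and the lower bound in (7) is affine on each of $[0,1/5]$ and $[1/5,11/40]$. It is therefore enough to compare them at the three endpoints:

$$f(0)=\frac13<\frac38,\qquad f\left(\frac15\right)=\frac59<\frac{23}{40},\qquad f\left(\frac{11}{40}\right)=\frac{295}{423}<\frac{29}{40}.\qquad\square$$

*Proof of Theorem 1.* The change of density used for (4) gives the formula of Dürre, Tyler & Vogel (2016),

$$C=\frac12\int_0^\infty\Sigma R\,D\,ds.$$

In a direction $H$, the derivative of $\Sigma R=J/s$ is $RHR$, and the derivative of $D$ is $-\frac s2\operatorname{tr}(RH)D$. If $\operatorname{tr}H=0$, then $-\operatorname{tr}(RH)=\operatorname{tr}(JH)$, so the derivative of $C$ is

$$L_\Sigma(H)=\frac12\int_0^\infty\left\{RHR+\frac12\operatorname{tr}(JH)J\right\}D\,ds.\tag{8}$$

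We use (8) to define $L_\Sigma$ on all symmetric matrices. This map is self-adjoint, and by (4) and Lemma 1,

$$\langle H,L_\Sigma(H)\rangle_S=\tfrac12E[Q^2/w]\ge\tfrac12\|H\|_S^2.\tag{9}$$

Let $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$ and $L=\int_0^1L_{\Sigma_t}dt$. Since $\operatorname{tr}\Delta\Sigma=0$, we have $\Delta C=L(\Delta\Sigma)$. Now (9) gives the first inequality, and the Cauchy–Schwarz inequality gives the second. Sharpness was shown in Section 4.1. $\square$

The following lemma transfers such a bound to other norms.

**Lemma 2.** *Let $L$ be a self-adjoint linear map on the real $q\times q$ matrices, or on the symmetric ones. Suppose that, for some $c,b>0$ and $m\ge1$, and for all $H$,*

$$\langle H,LH\rangle_S\ge c\|H\|_S^2,\qquad\|LH-mH\|_S\le bm\|H\|_\infty.$$

*Then $\|H\|_{(d)}\le\|LH\|_{(d)}+(b/c)\|LH\|_\infty$ and $|||H|||\le(1+b/c)\,|||LH|||$.*

*Proof.* We have

$$H-m^{-1}LH=-m^{-1}L^{-1}(L-m)(LH),$$

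and the right side has Hilbert–Schmidt norm at most $(b/c)\|LH\|_\infty$. This proves the first claim.

Taking $d=1$ shows that $L^{-1}$ has norm at most $1+b/c$ with respect to $\|\cdot\|_\infty$. Since $L^{-1}$ is self-adjoint, duality gives the same bound with respect to $\|\cdot\|_1$. Applying $L^{-1}$ to the optimal decomposition in Section 2 extends the bound to every partial sum of singular values. Fan's theorem completes the proof. $\square$

*Proof of Theorem 2.* Let $m_\Sigma=\frac12\int_0^\infty D\,ds=E[1/w]$, which is at least one by Jensen's inequality. Let $\mathcal E$ denote averaging over $s$ with density $D/(2m_\Sigma)$. Put $N=\operatorname{tr}J$ and $N_2=\operatorname{tr}J^2\le N$. Since $RHR-H=-JHR-HJ$, formula (8) gives

$$\|L_\Sigma(H)-m_\Sigma H\|_S\le m_\Sigma\|H\|_\infty\,\mathcal E\left[(2+N/2)\sqrt{N_2}\right].$$

Differentiation in $s$ shows that $ND=-2sD'$ and $(sN)'=2N-N_2$. Integration by parts, with vanishing boundary terms, then yields

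$$\mathcal EN=2,\qquad\mathcal EN^2=2\,\mathcal E[2N-N_2]=8-2y^2,$$

where $y^2=\mathcal EN_2\le2$. By the Cauchy–Schwarz inequality,

$$\mathcal E\left[(2+N/2)\sqrt{N_2}\right]\le2y+\frac y2\sqrt{8-2y^2}\le3\sqrt2.$$

Thus $L=\int_0^1L_{\Sigma_t}dt$ satisfies Lemma 2 with $m=\int_0^1m_{\Sigma_t}dt$, $b=3\sqrt2$ and $c=1/2$. Finally, $1+6\sqrt2<10$. $\square$

### A.3 Multivariate and correlated functions

Let $\xi'$ be an independent copy of $\xi$, and put $w'=\xi'^T\Sigma'\xi'$. Averaging angle formulas over random directions, as in part (a) below, is a familiar device; see, for example, Zhu et al. (2017).

**Lemma 3.** *(a) Formula (2) holds in every finite dimension. (b) For every matrix $H$,*

$$E\frac{(\xi^TH\xi')^2}{\sqrt{ww'}}\ge\eta\|H\|_S^2.$$

*(c) We have $0.57<\eta<2/\pi$.*

*Proof.* (a) For $x\ne0$ we have $x/\|x\|=\sqrt{\pi/2}\,E[\xi\operatorname{sgn}\langle\xi,x\rangle]$. Apply this to $Z$ and $Z'$, condition on $(\xi,\xi')$, and use Sheppard's formula.

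(b) The left side equals $\operatorname{tr}(GHG'H^T)$, where $G=E[\xi\xi^T/\sqrt w]$ and $G'$ is defined likewise. The matrix $G$ is diagonal in the eigenbasis of $\Sigma$. Jensen's inequality, conditionally on $\xi_i$, gives $G_{ii}\ge k(\lambda_i)\ge\sqrt\eta$. The same holds for $G'$, which proves the claim.

(c) Let $V\sim\chi_3^2$ and $W=aV+1-a$. Weighting the $\chi_1^2$ law by its variable gives the $\chi_3^2$ law, so $k(a)=EW^{-1/2}$. Since $EV^{-1}=1$, we have $E[W/V]=1$. By Hölder's inequality,

$$EV^{-1/3}\le(E[W/V])^{1/3}(EW^{-1/2})^{2/3}=k(a)^{2/3}.$$

In terms of the gamma function, this gives $\eta\ge\frac12\{\Gamma(7/6)/\Gamma(3/2)\}^3=0.573\ldots$.

As $a\uparrow1$, we have $k(a)\to\sqrt{2/\pi}$. Also $k'(a)=\frac12E[(1-V)W^{-3/2}]\to+\infty$, because $EV^{-3/2}=\infty$ while $EV^{-1/2}<\infty$. Hence $\eta<2/\pi$. $\square$

*Proof of Theorem 3.* We first allow unequal marginals. Interpolate linearly between the two joint covariance matrices, and let $(Z_t,Z_t')$ have the interpolated Gaussian law.

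The map $u(x)=x/\|x\|$ has derivative $P_x/\|x\|$, where $P_x=I-u(x)\otimes u(x)$. For symmetric $A$ with trace zero, a second differentiation gives

$$v_A(x):=\frac12\sum_{i,j}A_{ij}\partial_i\partial_ju(x)=\frac{-2P_xAu+\langle Au,u\rangle u}{2\|x\|^2},\qquad\|v_A(x)\|\le\frac{\|A\|_\infty}{\|x\|^2}.\tag{10}$$

Since $q\ge3$, the first and second derivatives of $u$ are locally integrable and coincide with its distributional derivatives. Price's theorem, applied to $u(x)\otimes u(x')$, gives

$$\Delta K=L(\Delta\Gamma)+\int_0^1E\left[v_{\Delta\Sigma}(Z_t)\otimes u(Z_t')+u(Z_t)\otimes v_{\Delta\Sigma'}(Z_t')\right]dt,\tag{11}$$

where now

$$L=\int_0^1L_t\,dt,\qquad L_t(H)=E\frac{P_{Z_t}HP_{Z_t'}}{\|Z_t\|\|Z_t'\|}.$$

The map $L_t$ is self-adjoint. It is the derivative of $K$ with respect to $\Gamma$ at fixed marginals, so it can also be computed from (2). Let $\rho_t$ be the argument of the arcsine there. Positive definiteness keeps $|\rho_t|$ away from one, so we may differentiate under the expectation. By Lemma 3(b),

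$$\langle H,L_t(H)\rangle_S=E\frac{(\xi^TH\xi')^2}{\sqrt{w_tw_t'(1-\rho_t^2)}}\ge\eta\|H\|_S^2.\tag{12}$$

With equal marginals, (11) reads $\Delta K=L(\Delta\Gamma)$, and the Hilbert–Schmidt inequalities follow. Sharpness was shown in Section 4.2.

For the other norms, write

$$H-P_xHP_{x'}=(I-P_x)H+P_xH(I-P_{x'}).$$

The two terms have rank at most one and orthogonal ranges, so their sum has Hilbert–Schmidt norm at most $\sqrt2\|H\|_\infty$. Lemma 2 therefore applies with

$$b=\sqrt2,\qquad c=\eta,\qquad m=\int_0^1E\frac1{\|Z_t\|\|Z_t'\|}\,dt\ge1.$$

By Lemma 3(c), $1+\sqrt2/\eta<3.5$. $\square$

*Proof of Theorem 4.* We start with the linear bound. By convexity, $E\|Z_t\|^{-2}=E[1/w_t]\le\Lambda$, and likewise for $Z_t'$. By (10) and Theorem 1, the integral in (11) has Hilbert–Schmidt norm at most

$$\Lambda(\|\Delta\Sigma\|_\infty+\|\Delta\Sigma'\|_\infty)\le2\Lambda\epsilon.$$

Together with (12), this proves the second inequality.

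For the first inequality, put

$$\gamma_g=\xi^T\Gamma_g\xi',\qquad\tau_g=\sqrt{w_gw_g'},\qquad\rho_g=\gamma_g/\tau_g,\qquad\vartheta_g=\arcsin\rho_g,$$

and let a bar denote the average over $g=0,1$. Since $\Delta\gamma=\bar\tau\Delta\rho+\bar\rho\Delta\tau$,

$$\Delta\gamma\,\Delta\vartheta-\frac{(\Delta\gamma)^2}{\bar\tau}=\bar\tau\,\Delta\rho\,(\Delta\vartheta-\Delta\rho)+\bar\rho\,\Delta\tau\left(\Delta\vartheta-\Delta\rho-\frac{\Delta\gamma}{\bar\tau}\right).$$

The function $\arcsin x-x$ is increasing on $[-1,1]$, with total increment $\pi-2$. Moreover, $|\Delta\gamma|\le2\bar\tau$. The right side is therefore at least $-\pi|\Delta\tau|$.

By (2), $E[\Delta\gamma\,\Delta\vartheta]=\langle\Delta\Gamma,\Delta K\rangle_S$. Also $\bar\tau\le(\bar w\bar w')^{1/2}$, so Lemma 3(b), applied to the averaged marginals, gives

$$\eta\|\Delta\Gamma\|_S^2\le\|\Delta\Gamma\|_S\|\Delta K\|_S+\pi E|\Delta\tau|.\tag{13}$$

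Next, by the Cauchy–Schwarz inequality in $t$, the identity in (9), and Theorem 1,

$$E(\sqrt{w_0}-\sqrt{w_1})^2\le\frac14\int_0^1E\frac{(\xi^T\Delta\Sigma\,\xi)^2}{w_t}\,dt=\frac12\langle\Delta\Sigma,\Delta C\rangle_S\le\|\Delta C\|_S^2.$$

The same bound holds for the primed quantities. Since $\xi,\xi'$ are independent and $E\sqrt{w_g},E\sqrt{w_g'}\le1$, we obtain $E|\Delta\tau|\le\epsilon$.

With $x=\eta\|\Delta\Gamma\|_S$, inequality (13) now gives $x^2\le x\|\Delta K\|_S+\pi\eta\epsilon$. As $\pi\eta<2$, it follows that $x\le\|\Delta K\|_S+\sqrt{2\epsilon}$. $\square$

*Proof of Corollary 1.* Under statement 1, Theorem 1 gives $\Sigma_0=\Sigma_1$, and Theorem 3 then gives statement 2. Statement 2 determines the Gaussian law of $(Z_k,\ldots,Z_{k+p})$, so it implies statement 3, which implies statement 1.

The bound on $\Delta C^{(h)}$ is Theorem 3. If $\Delta\Gamma^{(h)}$ is symmetric, then

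$$\langle\Delta\kappa^{(h)},\Delta\Gamma^{(h)}\rangle_S=2\langle\Delta C^{(h)},\Delta\Gamma^{(h)}\rangle_S\ge2\eta\|\Delta\Gamma^{(h)}\|_S^2,$$

and the Cauchy–Schwarz inequality gives the last claim. $\square$

### A.4 Classification

*Proof of Theorem 5.* Let the recording come from $\Pi_g$, and let $e_0,e_1,e_Y$ be the Hilbert–Schmidt errors of the three empirical operators. The projected distance from $\hat{\mathbf C}_Y$ to $\hat{\mathbf C}_g$ is at most $e_Y+e_g$. The projected distance between the two centroids is

$$\|\hat{\mathbf C}_0-\hat{\mathbf C}_1\|_{(d)}\ge\|\Delta\mathbf C\|_{(d)}-e_0-e_1.$$

By the triangle inequality, a misclassification or a tie therefore implies

$$2e_Y+3e_g+e_{1-g}\ge\|\Delta\mathbf C\|_{(d)}.$$

The right side is positive by (3). The left side tends to zero in probability by the mean ergodic theorem, which proves consistency.

For independent single-channel curves, each error has second moment at most $1/n$. The left side then has second moment at most $36/n$, and Markov's inequality gives

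$$P(\Pi_{1-g}|\Pi_g)\le\frac{36}{n\|\Delta C\|_{(d)}^2}.$$

Theorem 2 yields the first bound. Without truncation, the same argument applies with $\|\cdot\|_S$ in place of $\|\cdot\|_{(d)}$, and Theorem 1 yields the second. $\square$
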